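\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the sufficient maximum principle\\ for control with self-exciting processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the sufficient maximum principle of Eyjolfsson and Dahl for SDEs with a self-exciting driver: if the Hamiltonian and the terminal reward are concave, a control maximizing the Hamiltonian is optimal. One pathwise identity writes the reward of any control as a local martingale plus terms which the candidate maximizes pointwise. Like the original proof, ours takes the resulting stochastic integrals to have mean zero. We show that this assumption cannot simply be omitted, and that a one-sided moment bound can replace it. We also correct a summation limit in the Hamiltonian. The proof covers jump sizes known in advance, as in the original argument, and also jump sizes revealed at the jump, provided their conditional second moments are finite.
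\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Sufficient maximum principle, self-exciting processes, pathwise verification, Lagrangian method}

\section{Introduction}

In this paper, we give a short proof of the sufficient stochastic maximum principle of Eyjolfsson and Dahl \cite[Theorem 2]{ED}. Their theorem concerns a state driven by a Brownian motion and a self-exciting jump process $U$. It says that a control which maximizes the Hamiltonian is optimal, provided the Hamiltonian and the terminal reward are concave.

Two conventions of the proof in \cite{ED} have to be part of the statement. Certain stochastic integrals have mean zero, and the jump size in the Hamiltonian is that of the next jump. We adopt both. Examples \ref{ex:bessel} and \ref{ex:limit} show that the statement is false without them.

Self-exciting point processes go back to Hawkes \cite{Hawkes}. The version used in \cite{ED}, where the intensity solves an SDE and affects the law of the jump sizes, is due to Eyjolfsson and Tj{\o}stheim \cite{ET}.

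Sufficiency of the maximum principle under concavity is classical, see Mangasarian \cite{Mangasarian} for deterministic systems, Bismut \cite{Bismut} for stochastic ones, and Framstad, {\O}ksendal and Sulem \cite{FOS} for jump diffusions. The usual stochastic proof, found in \cite{FOS} and in Donnelly \cite{Donnelly}, subtracts two state processes, expands the expected running and terminal rewards separately, and cancels terms between the expansions. Eyjolfsson and Dahl follow this route. They also need a covariation formula, derived by polarization, and martingale decompositions of both $U$ and $[U]$.

We follow one state process $X$ at a time. The starting observation is that the three jump terms in the Hamiltonian of \cite{ED} add up to the intensity times the mean jump of $pX$, where $p$ is the adjoint process. For the realized reward $R^\pi$ of any control $\pi$, this gives
\[
R^\pi-M^\pi_T=p_0x_0+\int_0^T L_t(X_t,\pi_t)\,dt+G(X_T),
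\]
where $M^\pi$ is a local martingale and the random functions $L_t$ and $G$ do not depend on $\pi$. The hypotheses of the theorem make the candidate a maximizer of $L_t$ and of $G$, and one expectation ends the proof. There is no equation for a difference of states, no computation with $[U]$, no matching of two expansions and no derivative in the control. The tools are the definition of an intensity and the product rule for continuous It\^o processes.

The underlying idea is not ours. Adding a total derivative to the reward and then maximizing pointwise is the method of Krotov \cite{Krotov}; see also Leitmann and Stalford \cite{LS}. Its stochastic form is the weak duality of Bismut \cite{Bismut}, which is the closest predecessor of our argument. Pathwise optimality up to a mean-zero penalty appears in Davis and Burstein \cite{DB} and in Rogers \cite{Rogers}. Our contribution is the direct reduction of the self-exciting problem to this form.

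Section \ref{sec:framework} describes the noise, and Section \ref{sec:problem} the control problem. In Section \ref{sec:sufficient} we state the theorem, prove two lemmas, deduce the theorem and then discuss the two conventions. In Section \ref{sec:equivalence} we show that, under explicit differentiability and uniform integrability assumptions, the same identity gives an equivalence principle.

\section{The framework: Self-exciting jump processes}
\label{sec:framework}

Fix a horizon $T<\infty$ and a filtered probability space $(\Omega,\cF,\{\cF_t\},P)$ which satisfies the usual conditions and carries an $\{\cF_t\}$-Brownian motion $B$. Let $0<T_1<T_2<\cdots$ be event times with no finite accumulation point, put $T_0=0$, and let $Y_1,Y_2,\dots$ be the jump sizes. The processes
\[
N_t=\sum_{i\ge1}\mathbf 1_{\{T_i\le t\}},\qquad U_t=\sum_{T_i\le t}Y_i
\]
are adapted; sums over events always start at $i=1$. We assume that $N$ has a c\`adl\`ag adapted intensity $\lambda\geq 0$, which means that
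\begin{equation}\label{eq:intensity}
E\int_0^T f_t\,dN_t=E\int_0^T f_t\lambda_t\,dt\qquad\text{for all predictable } f\ge0 .
\end{equation}
In \cite{ED,ET}, self-excitation comes from the equation $d\lambda_t=\mu(\lambda_t)dt+\beta\,dU_t$. Our proof does not depend on this equation.

\begin{defin}[Jump size kernel]
A jump size kernel is a predictable probability kernel $K_t(dy)$ on $\R$, with finite second moments, such that $K_{T_i}$ is the conditional law of $Y_i$ given $\cF_{T_i-}$ on $\{T_i<\infty\}$. We write $m_k(t)=\int y^kK_t(dy)$ for $k=1,2$.
\end{defin}

We assume that such a kernel is given. There are two main cases.
\begin{itemize}
\item[(A)] \emph{Jump sizes known in advance.} In \cite[Section 4.1]{ED}, each $Y_i$ is $\cF_{T_{i-1}}$-measurable. Then $y_t=\sum_{i\ge1}Y_i\mathbf 1_{(T_{i-1},T_i]}(t)$ is predictable and $y_{T_i}=Y_i$. So we take $K_t=\delta_{y_t}$, and
\begin{equation}\label{eq:caseA}
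m_k(t)=\sum_{i\ge1}Y_i^k\,\mathbf 1_{(T_{i-1},T_i]}(t).
\end{equation}
\item[(B)] \emph{Jump sizes revealed at the jump.} If $Y_i$ has conditional law $\nu(\lambda_{T_i-},\cdot)$ given $\cF_{T_i-}$, for a kernel $\nu$ with finite second moments, we take $K_t=\nu(\lambda_{t-},\cdot)$.
\end{itemize}

Let $F_t(y)$ be a predictable random function, that is, one measurable for the product of the predictable and Borel $\sigma$-fields. Write $K_tF_t=\int F_t(y)K_t(dy)$. If $F\ge0$, conditioning on $\cF_{T_i-}$ and using \eqref{eq:intensity} gives
\begin{equation}\label{eq:comp}
E\sum_{T_i\le T}F_{T_i}(Y_i)=E\int_0^T K_tF_t\,dN_t=E\int_0^T\lambda_tK_tF_t\,dt .
\end{equation}
Consequently, for any such $F$ of either sign with $\int_0^T\lambda_tK_t|F_t|\,dt<\infty$ a.s.,
\begin{equation}\label{eq:locmart}
\sum_{T_i\le t}F_{T_i}(Y_i)-\int_0^t\lambda_sK_sF_s\,ds\quad\text{is a local martingale.}
\end{equation}
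Indeed, let $\tau_n$ be the first time that $\int_0^t\lambda_sK_s|F_s|\,ds$ reaches $n$, and apply \eqref{eq:comp} to $F^{\pm}\mathbf 1_A\mathbf 1_{(r,t]}\mathbf 1_{[0,\tau_n]}$ for $r<t$ and $A\in\cF_r$.

\section{The self-exciting control problem}
\label{sec:problem}

Let $\cA$ be a set of c\`adl\`ag adapted controls with values in $\cV\subset\R$. The coefficients $b,\sigma,\gamma$ and the running reward $h$ are predictable random functions of $(x,v)\in\R\times\cV$. The terminal reward $g(x)$ is $\cF_T$-measurable. All five are differentiable in $x$. Along a control $\pi$ with state $X$, we write $b_t=b(t,X_t,\pi_t)$, and likewise $\sigma_t,\gamma_t,h_t$. The state equation is
\begin{equation}\label{eq:state}
dX_t=b_t\,dt+\sigma_t\,dB_t+\gamma_{t-}\,dU_t,\qquad X_0=x_0,
\end{equation}
and the problem is to maximize
\begin{equation}\label{eq:J}
J(\pi)=E[R^\pi],\qquad R^\pi=\int_0^Th_t\,dt+g(X_T),
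\end{equation}
over $\cA$. We assume that the problem is well defined: each $\pi\in\cA$ has a state process, $\int_0^T|h_t|\,dt<\infty$ a.s., and $J(\pi)$ exists in $[-\infty,\infty]$. The Lipschitz conditions of \cite{ED} serve to construct the state, and we have no other use for them.

The Hamiltonian is
\begin{equation}\label{eq:H}
\cH(t,x,v,p,q,w)=h+\big(b+\lambda_tm_1(t)\gamma\big)p+\sigma q+\lambda_t\big(m_2(t)\gamma+m_1(t)x\big)w,
\end{equation}
with $h,b,\sigma,\gamma$ evaluated at $(t,x,v)$. In case (A) this is the Hamiltonian of \cite{ED}; see Example \ref{ex:limit} for the summation limit in \eqref{eq:caseA}. The form we shall use is
\begin{equation}\label{eq:Hjump}
\cH=h+bp+\sigma q+\lambda_t\int\big[(p+wy)(x+\gamma y)-px\big]K_t(dy).
\end{equation}

For a candidate control $\hat\pi$ with state $\hat X$, the adjoint BSDE is
\begin{equation}\label{eq:BSDE}
\begin{aligned}
dp_t&=-a_t\,dt+q_t\,dB_t+w_{t-}\,dU_t,\qquad p_T=g'(\hat X_T),\\
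a_t&=\frac{\partial\cH}{\partial x}(t,\hat X_t,\hat\pi_t,p_t,q_t,w_t).
\end{aligned}
\end{equation}
Solutions of \eqref{eq:state} and \eqref{eq:BSDE} are meant in the usual local sense. The processes are progressively measurable, the left limits that appear exist, and
\begin{equation}\label{eq:local}
\int_0^T\big(|b_t|+|a_t|+\sigma_t^2+q_t^2+\lambda_tm_2(t)(\gamma_t^2+w_t^2)\big)dt<\infty\quad\text{a.s.}
\end{equation}
In case (A), the last term is automatically integrable when $\gamma_t$ and $w_t$ are c\`adl\`ag. A path differs from its left limits at only countably many times, so the two are interchangeable in $dt$-integrals.

\section{A sufficient maximum principle}
\label{sec:sufficient}

Fix $\hat\pi\in\cA$ with state $\hat X$, and a solution $(p,q,w)$ of \eqref{eq:BSDE}. Hats denote evaluation along $\hat\pi$. For $\pi\in\cA$ with state $X$, put
\begin{align}
F_t(y)&=(p_{t-}+w_{t-}y)(X_{t-}+\gamma_{t-}y)-p_{t-}X_{t-},\notag\\
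M^\pi_t&=\int_0^t(\sigma_sp_s+q_sX_s)\,dB_s+\sum_{T_i\le t}F_{T_i}(Y_i)-\int_0^t\lambda_sK_sF_s\,ds .\label{eq:M}
\end{align}
Since $|F_t(y)|\le p_{t-}^2+X_{t-}^2+(\gamma_{t-}^2+w_{t-}^2)y^2$, it follows from \eqref{eq:local} and \eqref{eq:locmart} that $M^\pi$ is a local martingale.

\begin{assumption}[Stochastic integrals have mean zero]\label{ass:zero}
For every $\pi\in\cA$, the variable $M^\pi_T-M^{\hat\pi}_T$ is integrable and has mean zero.
\end{assumption}

This asks no more than the original proof uses. Expanding $F$ in powers of $y$ shows that $M^\pi_T-M^{\hat\pi}_T$ is the sum of the three stochastic integrals, against $B$ and the compensated versions of $U$ and $[U]$, whose expectations are each set to zero in \cite[Section 4.2]{ED}.

\begin{theorem}[The sufficient maximum principle]\label{thm:main}
Let $\hat\pi$, $\hat X$ and $(p,q,w)$ be as above, and let Assumption \ref{ass:zero} hold. Suppose that, for $dt\times P$-a.e.\ $(t,\omega)$,
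\begin{enumerate}
\item $g$ is concave, and $(x,v)\mapsto\cH(t,x,v,p_t,q_t,w_t)$ is concave on $\R\times\cV$ (in particular, $\cV$ is convex);
\item $\hat\pi_t$ maximizes $v\mapsto\cH(t,\hat X_t,v,p_t,q_t,w_t)$ over $\cV$.
\end{enumerate}
Then $J(\pi)\le J(\hat\pi)$ for all $\pi\in\cA$.
\end{theorem}

Case (A) is \cite[Theorem 2]{ED}.

\subsection{Two lemmas}

Define the random functions
\[
L_t(x,v)=\cH(t,x,v,p_t,q_t,w_t)-a_tx,\qquad G(x)=g(x)-p_Tx .
\]
The formulas for $a_t$ and $p_T$ in \eqref{eq:BSDE} say precisely that
\begin{equation}\label{eq:critical}
\frac{\partial L_t}{\partial x}(\hat X_t,\hat\pi_t)=0,\qquad G'(\hat X_T)=0 .
\end{equation}

\begin{lemma}[The pathwise identity]\label{lem:identity}
For every $\pi\in\cA$, almost surely for all $t\le T$,
\begin{equation}\label{eq:identity-t}
\int_0^th_s\,ds+p_tX_t=p_0x_0+\int_0^tL_s(X_s,\pi_s)\,ds+M^\pi_t .
\end{equation}
In particular,
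\begin{equation}\label{eq:identity}
R^\pi-M^\pi_T=p_0x_0+\int_0^TL_t(X_t,\pi_t)\,dt+G(X_T).
\end{equation}
\end{lemma}

\begin{proof}
Between events, $p$ and $X$ are continuous It\^o processes, so
\[
d(p_tX_t)=(b_tp_t+\sigma_tq_t-a_tX_t)\,dt+(\sigma_tp_t+q_tX_t)\,dB_t .
\]
At $T_i$, the product jumps by $F_{T_i}(Y_i)$. Hence, on all of $[0,T]$,
\[
d(p_tX_t)=(b_tp_t+\sigma_tq_t+\lambda_tK_tF_t-a_tX_t)\,dt+dM^\pi_t .
\]
By \eqref{eq:Hjump}, the drift equals $L_t(X_t,\pi_t)-h_t$ for a.e.\ $t$, which is \eqref{eq:identity-t}. Taking $t=T$ and adding $G(X_T)$ to both sides gives \eqref{eq:identity}.
\end{proof}

The second lemma is an elementary fact of convex analysis.

\begin{lemma}[The pointwise maximum]\label{lem:max}
Let $f:\R\times\cV\to\R$ be concave. If $\hat v$ maximizes $f(\hat x,\cdot)$ and $\frac{\partial f}{\partial x}(\hat x,\hat v)=0$, then $(\hat x,\hat v)$ maximizes $f$.
\end{lemma}

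\begin{proof}
We may assume $f(\hat x,\hat v)=0$. For any $(x,v)$ and $\eps>0$, concavity gives
\begin{equation}\label{eq:back}
\eps f(x,v)+f\big(\hat x-\eps(x-\hat x),\hat v\big)\le(1+\eps)f\Big(\hat x,\frac{\eps v+\hat v}{1+\eps}\Big)\le0 .
\end{equation}
The second term on the left is $o(\eps)$, so $f(x,v)\le0$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:critical} and Lemma \ref{lem:max}, the point $(\hat X_t,\hat\pi_t)$ maximizes $L_t$ for a.e.\ $(t,\omega)$. Likewise, $\hat X_T$ maximizes $G$ a.s. So the right-hand side of \eqref{eq:identity} is largest for $\hat\pi$, and every $\pi\in\cA$ satisfies
\begin{equation}\label{eq:pathwise}
R^\pi\le R^{\hat\pi}+\big(M^\pi_T-M^{\hat\pi}_T\big)\quad\text{a.s.}
\end{equation}
Taking expectations gives $J(\pi)\le J(\hat\pi)$.
\end{proof}

\begin{remark}[Arrow's condition]
In \cite{FOS,Donnelly}, joint concavity is weakened to the condition that $x\mapsto\sup_{v}\cH$ is finite and concave. Our proof covers this too, for an arbitrary set $\cV$: replace the middle expression in \eqref{eq:back} by $(1+\eps)\sup_{u\in\cV}f(\hat x,u)$, which is zero.
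\end{remark}

\subsection{The role of the two conventions}

The proof of Theorem \ref{thm:main} is complete, and nothing below is needed for it. Assumption \ref{ass:zero} entered only in its last sentence. The standard Fatou argument replaces it by a condition that does not involve $q$, $w$ or $\lambda$.

\begin{proposition}[A moment condition]
Suppose that conditions 1 and 2 of Theorem \ref{thm:main} hold, but not necessarily Assumption \ref{ass:zero}. Then $J(\pi)\le J(\hat\pi)$ for every $\pi\in\cA$ such that
\[
Z=\int_0^T|h_t-\hat h_t|\,dt+\sup_{t\le T}\big(p_t(X_t-\hat X_t)\big)^-
\]
is integrable. In particular, it suffices that $E\int_0^T|h_t-\hat h_t|\,dt<\infty$ and that $\sup_t|p_t|$ and $\sup_t|X_t-\hat X_t|$ are square integrable.
\end{proposition}

\begin{proof}
By \eqref{eq:identity-t} and the inequality $L_t(X_t,\pi_t)\le L_t(\hat X_t,\hat\pi_t)$, the local martingale $M^\pi-M^{\hat\pi}$ is bounded below by $-Z$. It starts at zero, so by Fatou's lemma its terminal value is integrable with mean at most zero. Now take expectations in \eqref{eq:pathwise}.
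\end{proof}

\begin{example}[Some integrability is necessary]\label{ex:bessel}
Let $S$ solve $dS_t=-S_t^2\,dB_t$ with $S_0=1$. This is the reciprocal of a three-dimensional Bessel process, and it is classical that $\sup_tE[S_t^2]<\infty$ while $E[S_T]<1$; see \cite[Chapter V]{RY}. Take $\cV=\R$, $\cA=\{0,S\}$, $b=\gamma=h=0$, $\sigma(t,x,v)=v^2$ and $g(x)=x$.

For $\hat\pi=0$, the triple $(p,q,w)=(1,0,0)$ solves \eqref{eq:BSDE} and makes $\cH$ vanish identically. So conditions 1 and 2 hold. The control $S$ has state $x_0+1-S$, and therefore
\[
J(S)=x_0+1-E[S_T]>x_0=J(0).
\]
The coefficients satisfy Assumptions 1 and 2 of \cite{ED}, all controls and states lie in $L^2(\Omega\times[0,T])$, and the adjoint processes are bounded. Thus our Assumption \ref{ass:zero} cannot simply be left out.
\end{example}

\begin{example}[The summation limit]\label{ex:limit}
In \cite{ED}, the sums \eqref{eq:caseA} are printed with upper limit $N_t$. They are then used as left-continuous processes equal to $Y_i^k$ on $(T_{i-1},T_i]$, see Example 1 and the proof of Lemma 2 there. This is the meaning we have given them.

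Read literally, the printed sums vanish between events, because $N_t=i-1$ on $(T_{i-1},T_i)$, and the statement then fails. To see this, let $U=N$ be a Poisson process of rate one. Take $\cV=\R$, $\cA=\{0,1\}$, $b=\sigma=0$, $\gamma=v$, $h=-v^2/2$ and $g(x)=x$. The triple $(1,0,0)$ solves the adjoint equation, and the literal Hamiltonian equals $-v^2/2$ for a.e.\ $t$. It is maximized by $\hat\pi=0$, although $J(1)=J(0)+T/2$. The Hamiltonian \eqref{eq:H} equals $v-v^2/2$ and selects the right control.
\end{example}

\section{An equivalence principle}
\label{sec:equivalence}

Eyjolfsson and Dahl also show that critical points of $J$ correspond to critical points of the Hamiltonian \cite[Theorem 4]{ED}. They use an SDE for the derivative of the state and a second integration by parts. Differentiating \eqref{eq:identity} gives a version of this result with neither step.

We keep $\hat\pi$, $\hat X$ and $(p,q,w)$ as in Section \ref{sec:sufficient}, but drop conditions 1 and 2. Let $\mathcal D$ be a family of bounded c\`adl\`ag adapted processes which contains $\mathbf 1_A\mathbf 1_{[s,T]}$ for all $s<T$ and $A\in\cF_s$.

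\begin{assumption}\label{ass:diff}
The functions $b,\sigma,\gamma,h$ are $C^1$ in $(x,v)$, and $J(\hat\pi)$ is finite. For each $\eta\in\mathcal D$:
\begin{enumerate}
\item $\pi^\eps=\hat\pi+\eps\eta$ belongs to $\cA$ for small $\eps>0$; we denote its state by $X^\eps$.
\item As $\eps\downarrow0$, the quotient $(X^\eps_t-\hat X_t)/\eps$ has a finite limit in $dt\times P$-measure, and also in probability at $t=T$.
\item For small $\eps>0$, the families
\[
\frac{L_t(X^\eps_t,\pi^\eps_t)-L_t(\hat X_t,\hat\pi_t)}{\eps}\qquad\text{and}\qquad\frac{G(X^\eps_T)-G(\hat X_T)}{\eps}
\]
are uniformly integrable under $dt\times P$ and $P$, respectively.
\end{enumerate}
\end{assumption}

Item 3 is our explicit condition for differentiating under the expectation. It is not among the assumptions listed in \cite{ED}, where dominated convergence is invoked at this step.

\begin{theorem}[The equivalence principle]
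Let Assumptions \ref{ass:zero} and \ref{ass:diff} hold, and put $\phi_t=\frac{\partial\cH}{\partial v}(t,\hat X_t,\hat\pi_t,p_t,q_t,w_t)$. Then, for every $\eta\in\mathcal D$,
\begin{equation}\label{eq:gradient}
\lim_{\eps\downarrow0}\frac{J(\hat\pi+\eps\eta)-J(\hat\pi)}{\eps}=E\int_0^T\phi_t\eta_t\,dt .
\end{equation}
This limit vanishes for all $\eta\in\mathcal D$ if and only if $\phi=0$ holds $dt\times P$-a.e.
\end{theorem}

\begin{proof}
By \eqref{eq:identity} and Assumption \ref{ass:zero}, the quotient in \eqref{eq:gradient} is the sum of the integrals of the two quotients in item 3. By item 2, the chain rule and \eqref{eq:critical}, these converge in measure to $\phi_t\eta_t$ and to $0$. Uniform integrability gives convergence in $L^1$, and hence \eqref{eq:gradient}. The choice $\eta=1$ shows that $\phi$ is integrable.

If $\phi=0$, the limit vanishes. Conversely, if it vanishes on $\mathcal D$, then $\phi$ integrates to zero over each set $A\times(s,T]$ with $A\in\cF_s$. These sets form a $\pi$-system which contains $\Omega\times(0,T]$ and generates the predictable $\sigma$-field on it. Since $\phi$ is progressively measurable, it agrees a.e.\ with a predictable process. Therefore $\phi=0$ a.e.
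\end{proof}

\end{document}
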